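# Short Proofs for Margin-Based Active Learning of Multiclass Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bressan, Cesa-Bianchi, Lattanzi, and Paudice (2024) proved that a partition of $n$ points into $k$ classes with margin can be learned exactly, in polynomial time, from $\mathcal O(\log n)$ label queries. We give short, self-contained proofs of both cases of this result. For classes in $\mathbb R^m$ with convex hull margin $\gamma$, one pass over the points in random order needs only $k\,2^{\mathcal O(m)}(1+1/\gamma)^{(m-1)/2}\log n$ queries, which saves a factor $k\log(1+1/\gamma)$. An elementary count of disjoint caps replaces polytope approximation, VC theory, and random walks. For geodesically convex classes in a finite metric space, we recover the original bounds with a single loop. We also show that these last bounds fail without the triangle inequality.

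**Keywords:** active learning, margin, convexity, backward analysis, polynomial method

## 1. Introduction

A learner holds a set $X$ of $n$ points, split into $k$ hidden classes. It may ask for the label of any point, and must end up knowing every label. In general this takes $n$ queries. Bressan et al. (2024) showed that, if the classes are convex and have a margin, then $\mathcal O(\log n)$ queries and polynomial time suffice. Their main theorem (Theorem 2 there) treats $\mathbb R^m$, and a companion (Theorem 24 there) treats finite spaces with a distance function. We reprove these guarantees from scratch. In both cases we use a simpler algorithm that takes the same input as theirs.

### 1.1 Our contributions

#### 1.1.1 Euclidean spaces

Under a convex hull margin $\gamma$, the algorithm CheatRec of Bressan et al. (2024) is always correct, takes polynomial time, and with high probability makes at most

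$$k^2\,2^{\mathcal O(m)}\,(1+1/\gamma)^{\frac{m-1}{2}}\log(1+1/\gamma)\,\log n \tag{1}$$

queries. It repeatedly inflates the convex hull $K$ of a sample about an approximate centroid. Its analysis invokes the polytope approximation theorem of Naszódi et al. (2020), which in turn rests on the Blaschke–Santaló and Bourgain–Milman inequalities. It also needs the VC dimension of polytopes, PAC bounds, isotropic position, John ellipsoids, and the mixing time of hit-and-run.

We use none of these. We inflate $K$ to $K+\gamma(K-K)$, which requires no center and grows monotonically with the sample. By monotonicity, the query bound reduces to counting disjoint caps of a convex body. We count them by integrating one sum of squares of polynomials. The result (Theorem 2) implies (1). Beyond calculus and linear algebra, we use only that a point outside a polytope is separated from it by a hyperplane, and that linear programs can be solved in polynomial time.

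#### 1.1.2 Finite metric spaces

For $(\beta,\gamma)$-convex partitions, we observe that all edges between two given classes lie close together. One binary search and one local search therefore find them all (Theorem 6). This removes the class separators, the search for new seeds, and the amortized running time analysis of the original proof.

Bressan et al. (2024) announce this result for metric spaces, but state it for all semimetrics. We show that the semimetric version is false (Theorem 8).

## 2. Related work

The proof of Bressan et al. (2024) is the only proof of (1) that we know of. Its conference version (Bressan et al., 2021) has exponent $m$ in place of $(m-1)/2$. The journal version remarks, without details, that the methods of Hopkins et al. (2020) can give a similar but weaker bound.

The learning part of our Euclidean proof combines known ideas. Querying only those labels that cannot be inferred goes back to Cohn et al. (1994). Lemma 3 is essentially a bound on the inference dimension of Kane et al. (2017), and we turn it into a query bound by backward analysis (Seidel, 1993).

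Our cap estimate, Lemma 4, also follows, up to constants, from Naszódi et al. (2020). The nets of Dudley (1974) and Bronshtein and Ivanov (1975) give it with $m^{\mathcal O(m)}$ in place of $2^{\mathcal O(m)}$, which is too weak for (1). Our contribution is the elementary proof. Closest in spirit is Barvinok (2014), who used Chebyshev polynomials and a dimension count to approximate symmetric bodies by polytopes with $\mathcal O(\varepsilon^{-1/2}\log\frac1\varepsilon)^m$ vertices. Our weight $\kappa$ is the reciprocal of the Christoffel function, and estimating it with localized polynomials is standard (see Prymak, 2017). Dai and Prymak (2024) use such polynomials to construct small meshes on convex domains. The polynomial we use is a Jackson kernel, and the centroid inequality in the proof is classical.

On graphs, bisecting paths to find cut edges appears in Afshani et al. (2007) and Dasarathy et al. (2015). The latter also delete the edges found and exploit their clustering. Two further ideas come from Bressan et al. (2024) and are reproved here. Lemma 7 adapts the detour argument of their Lemma 37, and labeling a small ball with one query per component is their routine MBS.

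## 3. Preliminaries and notation

Let $\mathcal C=(C_1,\dots,C_k)$ be a partition of $X$, where $|X|=n\ge2$. The oracle $O_{\mathcal C}$ returns $i$ on input $x\in C_i$. We write $\operatorname{conv}$ for the convex hull and $\operatorname{vol}$ for the volume. A convex body is a compact convex set with nonempty interior. Following Bressan et al. (2024), we charge polynomial time for a linear program and suppress the bit length of the input.

A semimetric satisfies all the axioms of a metric, except possibly the triangle inequality. Given a semimetric $d$ on $X$, let $\mathcal M(\eta)$ be the largest size of a set that, for some $\rho>0$, lies in a closed ball of radius $\rho$ and has pairwise distances greater than $\eta\rho$. Let $\operatorname{dens}(X)=\log_2\mathcal M(1/2)$. The graph $G_\varepsilon$ joins distinct $x,y\in X$ when $d(x,y)\le\varepsilon$. For a graph $G$, we write $d_G$ for the unweighted shortest-path distance and $G[Z]$ for the subgraph induced by $Z$.

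## 4. Learning classifiers in Euclidean spaces

In this section $X\subset\mathbb R^m$.

**Definition 1 (Convex hull margin; Bressan et al., 2024)** *The partition $\mathcal C$ has convex hull margin $\gamma$ if each nonempty class $C_i$ has a seminorm $\|\cdot\|_i$ such that*

$$\|x-u\|_i>\gamma\max_{y,y'\in C_i}\|y-y'\|_i\qquad\text{for all }x\in X\setminus C_i,\ u\in\operatorname{conv}(C_i).$$

The learner knows $\gamma$ but not the seminorms. Put

$$N=m(m+1)\,80^m\,(1+1/\gamma)^{\frac{m-1}{2}}.$$

**Theorem 2** *Suppose $\mathcal C$ has convex hull margin $\gamma>0$. Then* ScanRec$(X,O_{\mathcal C},\gamma)$ *always returns $\mathcal C$ and takes time $\operatorname{poly}(k,n,m)$. For every $a>0$, with probability at least $1-n^{-a}$ it makes at most $kN\log_2(n+1)+a\log_2 n$ queries.*

This is (1) without the factor $k\log(1+1/\gamma)$. For large $\gamma$, that logarithm must be read as $\max\{1,\log(1+1/\gamma)\}$, since two singleton classes have every margin and still require a query. Thus Theorem 2 implies (1) for all $\gamma>0$.

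### 4.1 ScanRec and proof of Theorem 2

For a finite set $S\subset\mathbb R^m$ define the polytope

$$E(S)=\{u+\gamma(v-w)\,:\,u,v,w\in\operatorname{conv}(S)\}.$$

Note that $E(\emptyset)=\emptyset$, that $S\subseteq E(S)$, and that $S\subseteq S'$ implies $E(S)\subseteq E(S')$. Call $S$ *spread* if $x\notin E(S\setminus\{x\})$ for every $x\in S$. Section 4.2 proves:

**Lemma 3** *A spread set in $\mathbb R^m$ has at most $N$ points.*

**Algorithm 1** ScanRec$(X,O_{\mathcal C},\gamma)$

```
S_1 := ... := S_k := ∅
for each x in X, in uniformly random order:
    if x ∈ E(S_i) for some i, then add x to S_i
    else query the label i of x and add x to S_i
return (S_1, ..., S_k)
```

**Proof** [of Theorem 2] *Correctness.* Suppose $S_i\subseteq C_i$ and $x=u+\gamma(v-w)\in X$ with $u,v,w\in\operatorname{conv}(S_i)$. Since seminorms are convex,

$$\|x-u\|_i=\gamma\|v-w\|_i\le\gamma\max_{y,y'\in C_i}\|y-y'\|_i,$$

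so $x\in C_i$. By induction, every point gets its correct label.

*Running time.* There are at most $kn$ tests of the form $x\in E(S_i)$. Each is a linear feasibility problem in the $3|S_i|$ convex coefficients of $u,v,w$.

*Queries.* For $Y\subseteq X$, call $x\in Y\cap C_i$ *critical in $Y$* if $x\notin E\big((Y\cap C_i)\setminus\{x\}\big)$. By the monotonicity of $E$, the critical points of any one class form a spread set. Hence $Y$ has at most $kN$ critical points, by Lemma 3.

Let $x_1,\dots,x_n$ be the random order, and let $I_j$ indicate that $x_j$ is queried. This happens exactly when $x_j$ is critical in $Y_j=\{x_1,\dots,x_j\}$. Conditioning on $x_{j+1},\dots,x_n$ fixes $Y_j$ and $I_{j+1},\dots,I_n$, and leaves $x_j$ uniform in $Y_j$. Therefore

$$\mathbb E\big[2^{I_j}\mid x_{j+1},\dots,x_n\big]\le1+\frac{kN}{j}\le\Big(\frac{j+1}{j}\Big)^{kN}.$$

Applying this for $j=1,\dots,n$ in turn gives $\mathbb E\,2^{I_1+\dots+I_n}\le(n+1)^{kN}$. The query bound follows from Markov's inequality. ∎

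### 4.2 Counting caps and proof of Lemma 3

**Lemma 4** *Let $K\subset\mathbb R^m$ be a convex body, $r$ an odd positive integer, and $\delta=r^{-2}$. Let $f_1,\dots,f_s$ be affine functions, each mapping $K$ onto $[0,1]$. If the caps $A_j=\{z\in K:f_j(z)<\delta\}$ are pairwise disjoint, then $s\le4m(m+1)\,20^m\,r^{m-1}$.*

**Proof** Put the origin at the centroid of $K$. Let $P$ be the space of polynomials on $\mathbb R^m$ of degree at most $m(r-1)$, with inner product $\int_Kpp'$. Its dimension is $D=\binom{mr}{m}\le(er)^m$. Apply Gram–Schmidt to the monomials to get an orthonormal basis $\psi_1,\dots,\psi_D$, and define the weight

$$\kappa=\psi_1^2+\dots+\psi_D^2.$$

We show that the caps lie in a shell of small weight, and that each cap has large weight. Fix $f=f_j$ and $A=A_j$, and choose $x,y\in K$ with $f(x)=0$ and $f(y)=1$.

*The caps lie in a shell.* For $t\in[0,1]$ we have $f\ge t$ on the set $ty+(1-t)K\subseteq K$, whose volume is $(1-t)^m\operatorname{vol}(K)$. As $f(0)$ is the mean of $f$ over $K$,

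$$f(0)\ge\int_0^1(1-t)^m\,dt=\frac1{m+1}.$$

Let $\lambda=\max\{0,1-(m+1)\delta\}$. If $\lambda>0$, then $f(\lambda z)\ge(1-\lambda)f(0)\ge\delta$ for all $z\in K$. If $\lambda=0$, then $\lambda K$ is a point. Either way $A\subseteq K\setminus\lambda K$, up to a null set.

*The shell is light.* Let $g$ be the degree of the $i$-th monomial. Then $\psi_i(\lambda z)-\lambda^g\psi_i(z)$ is a combination of earlier monomials, so it is orthogonal to $\psi_i$. Hence

$$\int_{\lambda K}\psi_i^2=\lambda^m\int_K\psi_i(\lambda z)^2\,dz\ \ge\ \lambda^{m+2g}\ \ge\ \lambda^{2mr}\ \ge\ 1-2mr(1-\lambda).$$

Since $\int_K\psi_i^2=1$ and $1-\lambda\le(m+1)/r^2$, summing over $i$ gives

$$\int_{K\setminus\lambda K}\kappa\ \le\ \frac{2m(m+1)}{r}\,(er)^m. \tag{2}$$

*Each cap is heavy.* As $\cos2\ell\theta$ is a polynomial of degree $\ell$ in $\sin^2\theta$, the identity

$$q(\sin^2\theta)=\frac1r\Big(1+2\sum_{\ell=1}^{(r-1)/2}\cos2\ell\theta\Big)=\frac{\sin r\theta}{r\sin\theta},\qquad 0<\theta\le\frac\pi2,$$

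defines a polynomial $q$ of degree $(r-1)/2$. The two expressions show that $q(0)=1$ and $q(t)^2\le\min\{1,\delta/t\}$ on $(0,1]$. Moreover $q\ge2/\pi$ on $[0,\delta]$. Indeed, $\sin\theta\le1/r$ gives $r\theta\le\frac\pi2r\sin\theta\le\frac\pi2$, and so $\sin r\theta\ge\frac2\pi r\theta\ge\frac2\pi r\sin\theta$.

Let $p(z)=q(f(z))^{2m}$. Then $p\in P$, and $p^2\ge(2/\pi)^{4m}\ge7^{-m}$ on $A$. If $z\in K$ and $p(z)^2>t$ for some $t\in(0,1)$, then $f(z)<R\delta$ with $R=t^{-1/(2m)}$, and so $x+(z-x)/R\in A$. The set of such $z$ therefore has volume at most $R^m\operatorname{vol}(A)=t^{-1/2}\operatorname{vol}(A)$. Since $p^2\le1$ on $K$,

$$\int_Kp^2=\int_0^1\operatorname{vol}\{z\in K:p(z)^2>t\}\,dt\le2\operatorname{vol}(A).$$

Expanding $p$ in the basis $(\psi_i)$ and using Cauchy–Schwarz gives $p(z)^2\le\kappa(z)\int_Kp^2$ for all $z$. Thus

$$\int_A\kappa\ \ge\ \frac{\int_Ap^2}{\int_Kp^2}\ \ge\ \frac{7^{-m}}2. \tag{3}$$

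The caps are disjoint, so (2) and (3) yield $s\le4m(m+1)(7e)^mr^{m-1}$. Finally, $7e<20$. ∎

It remains to attach disjoint caps to the points of a spread set.

**Proof** [of Lemma 3] Let $S$ be spread, with $|S|\ge2$. Since $N$ increases with $m$, we may work in the affine hull of $S$ and assume that $K=\operatorname{conv}(S)$ is a convex body. Let $r$ be the least odd positive integer with $r^2\ge2(1+1/\gamma)$, and let $\delta=r^{-2}$. Then $r\le4\sqrt{1+1/\gamma}$.

For each $x\in S$, separation gives an affine function $f_x$ that vanishes at $x$ and is positive on $E(S\setminus\{x\})$. Scale it so that its maximum over $S$ is $1$, attained at some $w\neq x$. Then $f_x(K)=[0,1]$. For $y\in S\setminus\{x\}$, the function $f_x$ is positive at $y+\gamma(y-w)$, which means that

$$f_x(y)>\frac{\gamma}{1+\gamma}\ge2\delta.$$

Write any $z\in K$ as a convex combination $\sum_{y\in S}c_y\,y$. Then $f_x(z)\ge2\delta(1-c_x)$, so $f_x(z)<\delta$ forces $c_x>1/2$. This can hold for at most one $x$. Hence the caps $\{z\in K:f_x(z)<\delta\}$ are disjoint, and Lemma 4 gives $|S|\le4m(m+1)20^mr^{m-1}\le N$. ∎

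## 5. Learning classifiers in finite metric spaces

This section is independent of Section 4. Here $(X,d)$ is given as a weighted graph with edge set $\mathcal E$. The learner also receives the parameters $\beta,\gamma,\varepsilon$ below, and one seed $s_i\in C_i$ per class.

**Definition 5 (Bressan et al., 2024)** *For $\beta,\gamma\in(0,1]$, the partition $\mathcal C$ is $(\beta,\gamma)$-convex at radius $\varepsilon>0$ if every class $C_i$ satisfies these conditions:*

1. *$G_\varepsilon[C_i]$ is connected;*
2. *$d(x,y)>\beta\varepsilon$ whenever $x\in C_i$ and $y\in X\setminus C_i$;*
3. *a simple path of $G_\varepsilon$ that joins $x,y\in C_i$ and leaves $C_i$ is longer than $(1+\gamma)d_{G_\varepsilon}(x,y)$.*

**Theorem 6** *Suppose $d$ is a metric and $\mathcal C$ is $(\beta,\gamma)$-convex at radius $\varepsilon$. Then the deterministic algorithm* CutRec *returns $\mathcal C$ in time $\mathcal O(k^2(n+|\mathcal E|))$, and its number of queries is at most*

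$$\binom k2\Big(\lceil\log_2n\rceil+\mathcal M\big(\tfrac{\beta\gamma}{2+\gamma}\big)\Big)=\mathcal O\Big(k^2\log n+k^2\big(\tfrac6{\beta\gamma}\big)^{\operatorname{dens}(X)}\Big).$$

### 5.1 CutRec and proof of Theorem 6

**Lemma 7** *Let $\{u,v\}$ and $\{x,y\}$ be edges of $G_\varepsilon$ with $u,x\in C_i$ and $v,y\in C_j$, where $i\ne j$. Then $d_{G_\varepsilon}(u,x)$ and $d_{G_\varepsilon}(v,y)$ are both less than $2/\gamma$.*

**Proof** Both distances are finite by condition 1. By symmetry let $\ell=d_{G_\varepsilon}(u,x)$ be the larger one; we may assume $\ell>0$. A shortest path from $v$ to $y$ stays in $C_j$ by condition 3. Adding $u$ and $x$ at its ends gives a simple path of length at most $\ell+2$ that leaves $C_i$. Thus $\ell+2>(1+\gamma)\ell$. ∎

**Algorithm 2** CutRec

```
H := G_ε
while some simple path of H joins two distinct seeds:
    bisect the path to find an edge {u,v} whose ends have different labels
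    Z := the points within 2/γ + 1 steps of u in G_ε
    label each component of G_βε[Z] by querying one of its points
    delete from H all edges joining differently labeled points of Z
return the components of H that contain s_1, ..., s_k
```

**Proof** [of Theorem 6] If the ends of a path have different labels, so do the ends of one of its halves. Bisection thus takes at most $\lceil\log_2n\rceil$ queries. By condition 2 the labels assigned in $Z$ are correct, so no edge inside a class is ever deleted. By Lemma 7 each iteration deletes all remaining edges between the classes of $u$ and $v$. Hence there are at most $\binom k2$ iterations, each taking time $\mathcal O(n+|\mathcal E|)$ by breadth-first search. At the end each class is still connected and no two seeds are, so the components of $H$ are the classes.

The points queried to label $Z$ have pairwise distances greater than $\beta\varepsilon$. By the triangle inequality they lie within distance $(2/\gamma+1)\varepsilon$ of $u$. So there are at most $\mathcal M(\eta)$ of them, where $\eta=\frac{\beta\gamma}{2+\gamma}\ge\frac{\beta\gamma}3$.

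Finally, let $\mu=\mathcal M(1/2)$ and $t=\lceil\log_2(1/\eta)\rceil$. A maximal packing shows that every ball is covered by $\mu$ balls of half its radius. Thus a ball of radius $\rho$ is covered by $\mu^{t-1}$ balls of radius $2^{1-t}\rho$. Each of these holds at most $\mu$ points with pairwise distances greater than $\eta\rho$. Hence $\mathcal M(\eta)\le\mu^t\le(2/\eta)^{\operatorname{dens}(X)}$. ∎

### 5.2 A lower bound for semimetrics

We used the triangle inequality to place $Z$ in a small ball. Bressan et al. (2024) take the same step in proving their Lemmas 35 and 36, although their Theorem 24 is stated for semimetrics. The following example, which the proofs above do not need, shows that the assumption is necessary.

**Theorem 8 (Necessity of the triangle inequality)** *For every $h\ge5$ there is a semimetric space on $n=2^{h+2}-3$ points, with $\mathcal M(\eta)\le7$ for all $\eta\ge1/n$, in which learning a $(\frac12,\frac1{4h})$-convex bipartition with probability $1/2$ takes $\Omega(n)$ label queries. This holds even if seeds and all parameters are given.*

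On this space the bounds of Theorem 6 would be $\mathcal O(\log^3n)$.

**Proof** Let $T$ be the complete binary tree of height $h$, and $L$ its line graph. For a leaf $x$ of $T$, let $\bar x\in V(L)$ be the edge of $T$ at $x$. Distinct leaves satisfy $d_L(\bar x,\bar y)=d_T(x,y)-1$. Form $G$ from the disjoint union of $T$ and $L$ by adding all edges $\{x,\bar x\}$. It has $n$ vertices and maximum degree $4$.

Number the vertices $1,\dots,n$. For $i\ne j$ set $d(i,j)=1$ if $i$ and $j$ are adjacent, and $d(i,j)=n^{\max\{i,j\}}$ otherwise. Then $G_1=G$. Apart from its center and the center's neighbors, a ball of radius $\rho$ contains only points $j$ with $n^j\le\rho$. All of these but the largest are within $\rho/n$ of each other. Hence $\mathcal M(\eta)\le5+2$ for $\eta\ge1/n$.

Pick a leaf $z$, and let $C_1=V(T)\setminus\{z\}$ and $C_2=V(L)\cup\{z\}$. Conditions 1 and 2 hold at radius $1$. Both classes have diameter at most $2h$ in $G$, so for $\gamma=\frac1{4h}$ condition 3 concerns only shortest paths.

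- A path that leaves $T$ at a leaf $x$ and next enters it at a leaf $y$ spends at least $d_T(x,y)+1$ steps doing so. Hence shortest paths between points of $C_1$ stay in $T$, where they avoid the leaf $z$.
- A simple path with ends in $C_2$ and nonempty interior in $C_1$ either joins some $\bar x$ to some $\bar y$ in at least $d_T(x,y)+2$ steps, or joins $z$ to some $\bar y$ in at least $d_T(z,y)+1$ steps. Inside $C_2$ these pairs are joined in $d_T(x,y)-1$ and $d_T(z,y)$ steps, respectively. Hence shortest paths between points of $C_2$ stay in $C_2$.

So condition 3 holds. Now draw $z$ uniformly from the $2^h$ leaves, and take as seeds the root of $T$ and a fixed vertex of $L$. Every query other than $z$ has a predetermined answer, so identifying $z$ with probability $1/2$ takes $\Omega(2^h)=\Omega(n)$ queries. ∎

## 6. Conclusions and future work

Each case of the result of Bressan et al. (2024) comes down to one geometric fact. In $\mathbb R^m$, a convex body has few disjoint caps of a given relative width. In a graph, the edges between two convex classes with margin lie close together. We have not optimized the base $80$ in Theorem 2, and we do not know its best value. We also leave open the right query complexity for general semimetrics.
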